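# DAMPING OF IDENTICAL NOISE-FREE THERMOSTATIC LOADS BY POWER FEEDBACK

Claude

*Autonomous unpublished manuscript*

**Abstract -** A disturbed population of identical, noise-free thermostatically controlled loads (TCLs) can oscillate indefinitely. We show that the missing damping is supplied by moving the common setpoint in proportion to aggregate power. The loads are treated as a continuum, initially inside the deadband and without point masses, and the feedback has no delay. For every positive gain and saturation level that keeps the loads cycling, the power error after $t$ cycles is at most a constant times $t^{-1/2}$ times the initial disturbance. The disturbance need not be small. The temperature distribution returns to steady state from all such initial conditions if and only if the duty cycle is irrational, and in that case the factor $t^{-1/2}$ cannot be improved. For duty cycle $p/q$ in lowest terms, the worst residual distortion is $1/q$. For almost every setpoint, the power error is $O(t^{-1+\epsilon})$ for each $\epsilon>0$.

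## 1 INTRODUCTION

Broadcast setpoint changes allow a population of TCLs to follow variations in renewable generation [1]. They also bunch the loads together on their cycle. If the loads are identical and free of noise, the bunching is permanent [2].

This difficulty appears in the model of Kundu, Sinitsyn, Backhaus and Hiskens [3]. Their transfer function is undamped, and a damping coefficient is inserted to represent noise and heterogeneity. Their simulations also show that a controller which measures only power keeps the whole distribution near steady state. This raises a question. Can power feedback itself provide the damping, and does regulating that one number restore the distribution?

Existing convergence results use additional mechanisms. Diffusive models of the type introduced in [4] underlie the tracking and stability analysis of [5]. Convergence for identical loads was proved in [6], with each device adapting the time of a forced switch. In [7], aggregate power modulates random switching rates, and relaxation is studied by linearization and simulation. The closest model is that of Webborn and MacKay [8], where the setpoints of identical loads follow grid frequency. They examined linear stability of the steady state and observed synchronization in simulations. A global Lyapunov analysis is available for monotone pulse-coupled oscillators [9], but there the coupling acts through a firing rate rather than through moving thresholds. We are not aware of a global convergence result for identical, deterministic, unmodified thermostats under power feedback.

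In this paper we obtain such a result for the nonlinear model of [3] under saturated proportional feedback. We first describe the population by cumulative counts, as in traffic flow theory [10], and find a Lyapunov function. We then bound the power error by tracing two paths backwards through the switching history. This step is a deterministic relative of reflection coupling [11] and of the doubling argument of Ishii and Lions [12], though no result from those works is used. Finally, we determine when the distribution recovers and construct slowly decaying responses.

## 2 CLOSED-LOOP DISTRIBUTION OF LOADS

### 2.1 Model development

In the notation of [3], scale temperature as $x=(\theta-\theta_{amb}+PR)/(PR)$. The deadband is $[u,u+\Delta]$, with nominal position $u^*$. Measuring time in nominal cycles gives

$$
\dot x=\begin{cases}-\lambda x, & \text{ON (mode 1)},\\ \lambda(1-x), & \text{OFF (mode 0)},\end{cases}
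\qquad
\lambda=\ln\frac{(u^*+\Delta)(1-u^*)}{u^*(1-u^*-\Delta)}. \tag{1}
$$

A load turns OFF at $u$ and ON at $u+\Delta$. The nominal duty cycle is $\alpha=\lambda^{-1}\ln(1+\Delta/u^*)$, and the steady-state densities are

$$f_1(x)=\frac1{\lambda x},\qquad f_0(x)=\frac1{\lambda(1-x)}.$$

The population is a continuum of total mass one. Let $y(t)$ be the mass that is ON, and let $z=y-\alpha$ be the power error. The control law is

$$u=u^*+\max\{-r,\min\{r,gz\}\}, \tag{2}$$

where $g>0$ and $0<r<\min\{u^*,1-u^*-\Delta\}$. The bound on $r$ keeps both thresholds reachable. Throughout, $C$ and the constants in $O(\cdot)$ depend only on $u^*,\Delta,g,r$ unless stated otherwise.

An initial distribution is *admissible* if it has no point masses and lies in the deadband given by (2). This covers recovery from a setpoint step. Once all loads have entered the nominal deadband, $y$ is continuous and periodic with mean $\alpha$, so the loop can be closed at an instant when $z=0$.

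We measure the disturbance by

$$
D(t)=\max_{\sigma\in\{0,1\}}\ \sup_J\ \Big|\,\text{mass in mode }\sigma\text{ with temperature in }J-\int_J f_\sigma\,dx\Big|,
$$

where $J$ ranges over subintervals of the current deadband.

### 2.2 Counting equations

Give each load the *stamp*

$$
\xi=t+\lambda^{-1}\ln\frac{x}{u^*+\Delta}\quad\text{(ON)},\qquad
\xi=t+\lambda^{-1}\ln\frac{1-x}{1-u^*}\quad\text{(OFF)}.
$$

By (1), the stamp is constant between switches. Put $\ell_1=\alpha$ and $\ell_0=1-\alpha$. At time $t$ the stamps in mode $\sigma$ lie in $I_\sigma(t)=[a_\sigma,b_\sigma]$. Loads enter at $b_\sigma$ and leave at $a_\sigma$, where

$$
\begin{aligned}
a_1&=t-\ell_1+A_1(z), & b_1&=t+B_1(z),\\
a_0&=t-\ell_0-A_0(z), & b_0&=t-B_0(z).
\end{aligned}\tag{3}
$$

Here, with $u$ given by (2),

$$
\lambda A_1=\ln\frac u{u^*},\quad
\lambda B_1=\ln\frac{u+\Delta}{u^*+\Delta},\quad
\lambda A_0=\ln\frac{1-u^*-\Delta}{1-u-\Delta},\quad
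\lambda B_0=\ln\frac{1-u^*}{1-u}.
$$

Write $A=A_0+A_1$, $B=B_0+B_1$ and $\bar z=r/g$. Differentiation gives the following property.

**(P)** The functions $B_\sigma$ and $A_\sigma-B_\sigma$ are bounded, nondecreasing and zero at $z=0$. On $[-\bar z,\bar z]$ their slopes are at least $c=\min\{1,g\Delta/\lambda\}$. The functions $A$ and $B$ have a common Lipschitz constant $L\ge1$.

We also have $b_\sigma-a_\sigma\ge\Delta/\lambda$, $dA_\sigma/du\ge1/\lambda$ and $dB_\sigma/du\le(1-\Delta)\,dA_\sigma/du$.

Let $N_\sigma(\xi)$ be the cumulative mass that has occupied mode $\sigma$ with stamp at most $\xi$. Choose additive constants so that $N_0(b_0)=N_1(a_1)+\ell_1$ at time zero. Conservation of loads and the definition of $z$ then read

$$
N_\sigma(b_\sigma)=N_\tau(a_\tau)+\ell_\tau+(\sigma+\tau-1)z,\qquad \sigma,\tau\in\{0,1\}, \tag{4}
$$

provided the $a_\sigma$ are nondecreasing and the $b_\sigma$ are increasing. We now check this and construct the solution.

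Suppose the solution is known up to time $t_0$, and temporarily extend each $N_\sigma$ by constants. For $t\ge t_0$, solve

$$
z=\ell_0-\ell_1+N_0\big(t-\ell_0-A_0(z)\big)-N_1\big(t-\ell_1+A_1(z)\big). \tag{5}
$$

The right side is continuous and nonincreasing in $z$. There is therefore a unique solution $z(t)$, and it is continuous.

Take $s<t$ with $z(t)\ge z(s)$. Then $a_1(t)>a_1(s)$. If $a_0(t)<a_0(s)$, then (3) would give $z(t)>z(s)$ while (5) would give $z(t)\le z(s)$. Hence $a_0(t)\ge a_0(s)$. The case $z(t)\le z(s)$ is symmetric, so both $a_\sigma$ are nondecreasing. The derivative bounds above now yield

$$|u(t)-u(s)|\le\lambda(t-s),\qquad b_\sigma(t)-b_\sigma(s)\ge\Delta(t-s).$$

In particular, the $a_\sigma$ are uniformly Lipschitz. So there is a fixed $d>0$ such that

$$a_\sigma(t)\in I_\sigma(t_0)\qquad\text{for }t_0\le t\le t_0+d. \tag{6}$$

On this interval the temporary extension is never used. Equation (4) extends each $N_\sigma$ continuously and monotonically up to $b_\sigma(t_0+d)$, and the construction can be repeated.

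Conversely, consider any motion with continuous $z$, over an interval too short for a load to switch twice. If $a_1(t)$ were below its running maximum $a_1(s)$, no mass would turn OFF during $(s,t]$. Then $z(t)\ge z(s)$, giving the contradiction $a_1(t)>a_1(s)$. The same argument applies to $a_0$, so the motion satisfies (5). We have proved:

**Lemma 1.** *Every admissible initial distribution gives a unique closed-loop motion with continuous power. It exists for all $t\ge0$, remains admissible, and satisfies (4) and (6).*

### 2.3 Lyapunov function

Call $(\sigma,\xi)$ with $\xi\ge a_\sigma(0)$ a *node*, and call $e_\sigma(\xi)=N_\sigma(\xi)-\xi$ its *value*. A node with $\xi\ge b_\sigma(0)$ has a unique birth time $s$, defined by $b_\sigma(s)=\xi$. Its *reading* is $z(s)$, and its two *parents* are $(0,a_0(s))$ and $(1,a_1(s))$.

To the step from a node in mode $\sigma$ to its parent in mode $\tau$, attach the vector

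$$w_{\sigma\tau}=\big(b_\sigma-a_\tau-\ell_\tau,\ \ N_\tau(a_\tau)-N_\sigma(b_\sigma)+\ell_\tau\big).$$

Its components add up to the parent's value minus the child's. By (3) and (4), it depends only on the reading:

$$
\begin{aligned}
w_{10}&=(A_0+B_1,\ 0), & w_{11}&=-(A_1-B_1,\ z),\\
w_{00}&=(A_0-B_0,\ z), & w_{01}&=-(A_1+B_0,\ 0).
\end{aligned}\tag{7}
$$

Both components are nondecreasing in $z$ when $\tau=0$ and nonincreasing when $\tau=1$, and they vanish at $z=0$. Consequently *the value of a node lies between the values of its parents*.

Let $V(t)$ be the largest minus the smallest value among nodes with $\xi\in I_\sigma(t)$, $\sigma=0,1$. By (6), the range of these values never expands.

Since $|d\xi|=f_\sigma|dx|$, the disturbance $D(t)$ is the larger of the oscillations of $e_0$ on $I_0(t)$ and of $e_1$ on $I_1(t)$. From (7),

$$
e_1(b_1)-e_1(a_1)=z+A_1-B_1,\qquad e_0(a_0)-e_1(a_1)=z+A. \tag{8}
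$$

The first identity gives $|z|\le D$. The second gives $V\le2D+(1+L)|z|$. Also $D\le C$, because masses are at most one and the intervals $I_\sigma$ have bounded length. This proves:

**Lemma 2.** *$V$ is nonincreasing, and any two node values differ by at most $V(0)$. Moreover $|z|\le D\le V\le(3+L)D\le C$.*

## 3 DECAY OF AGGREGATE POWER

Our aim is the estimate $|z(t)|\le CV(0)/\sqrt{1+t}$. We will show that a larger error would lead, going backwards in time, to two nodes whose values differ by more than $V(0)$. Write $V=V(0)$ and assume $V>0$, since otherwise $z\equiv0$.

### 3.1 Backward paths

Start an *upper* path $(\sigma_j,\xi_j)$ at $(0,a_0(t))$ and a *lower* path $(\sigma'_j,\xi'_j)$ at $(1,a_1(t))$. At each step, each path moves to a parent of our choosing. A step lowers the stamp by a bounded amount. For a suitable constant $C_0$, both paths can therefore be continued for $n=\lfloor t/C_0\rfloor-1$ steps. We assume $n\ge1$, as Lemma 2 covers smaller $t$.

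Put $\varepsilon_j=\sigma'_j-\sigma_j$, $k_j=\varepsilon_0+\dots+\varepsilon_j$, $k_{-1}=0$, and

$$
\begin{aligned}
X_j&=\xi'_j-\xi_j-k_j(\ell_0-\ell_1),\\
Y_j&=N_{\sigma_j}(\xi_j)-N_{\sigma'_j}(\xi'_j)+k_j(\ell_0-\ell_1).
\end{aligned}
$$

Then $k_0=1$ and $(X_0,Y_0)=(A(z(t)),z(t))$. The sum $X_j+Y_j$ is a difference of node values, so

$$X_j+Y_j\le V. \tag{9}$$

If the current upper and lower readings are $z$ and $z'$, one step changes $(X,Y)$ by $w_{\sigma_j\sigma_{j+1}}(z)-w_{\sigma'_j\sigma'_{j+1}}(z')$.

A step with *threshold* $\zeta$ is defined as follows. The upper path moves to mode 0 if $z\ge\zeta$, and to mode 1 otherwise. The lower path moves to mode 1 if $z'\ge\zeta$, and to mode 0 otherwise. By the monotonicity in (7), replacing both readings by $\zeta$ cannot increase either increment. Thus

$$
\begin{aligned}
X_{j+1}-X_j&\ge\varepsilon_{j+1}A(\zeta)-\varepsilon_jB(\zeta),\\
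Y_{j+1}-Y_j&\ge(\varepsilon_j+\varepsilon_{j+1})\zeta.
\end{aligned}\tag{10}
$$

There is a useful symmetry. Exchange the names of the modes, replace $z$ by $-z$, and replace $A_\sigma(z),B_\sigma(z)$ by $-A_{1-\sigma}(-z),-B_{1-\sigma}(-z)$. This preserves (3), (4), (P), $X_j$ and $Y_j$, and reverses the signs of $\varepsilon_j$ and $k_j$. In particular, it suffices to bound $z(t)$ from above.

Choose

$$
\eta=\frac c{4L},\quad \mu=\frac{2V}{c\eta n},\quad K=\lceil\sqrt n\rceil+1,\quad h=\mu K,\quad H=4L+\frac{5L^2}c.
$$

Note that $h=O(V/\sqrt n)$. If $Hh/c>\bar z$, then $|z(t)|\le1<Hh/(c\bar z)$ and the estimate holds. We therefore assume $Hh/c\le\bar z$, and suppose for contradiction that $z(t)\ge Hh/c$. Then $X_0,Y_0\ge Hh$.

### 3.2 Excursions

An *excursion* starts when $k$ moves from 0 to 1, and lasts until $k$ reaches 0 or $K$. Within this subsection, count steps from its start, and put $m_j=K-k_j$. The thresholds are:

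- (a) If $\varepsilon_j\ne0$, use $\zeta_j=\mu(m_j+\eta\varepsilon_j)$.
- (b) If $\varepsilon_j=0$ and both readings are at least $\mu(m_j-\eta)$, use that number. Then $\varepsilon_{j+1}=1$.
- (c) If $\varepsilon_j=0$, (b) fails, and both readings are below $\mu(m_j+\eta)$, use that number. Then $\varepsilon_{j+1}=-1$.
- (d) Otherwise use $\zeta_j=\mu m_j$.

In case (d) the readings lie on opposite sides of the interval with endpoints $\mu(m_j\pm\eta)$. Both paths make the same change of mode, so $\varepsilon_{j+1}=0$. By (P) and (7), $X$ increases by at least $2c\eta\mu$. All thresholds lie in $[0,h]$.

*The component $Y$.* In each of the four cases,

$$(\varepsilon_j+\varepsilon_{j+1})(\zeta_j-\mu m_j)\ge\eta\mu(\varepsilon_j^2-\varepsilon_{j+1}^2).$$

Also $\varepsilon_j+\varepsilon_{j+1}=m_{j-1}-m_{j+1}$. The second line of (10) therefore telescopes. Using $m_{-1}=K$, $m_0=K-1$ and $\varepsilon_0=1$, we find after $p\ge1$ steps that

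$$Y_p\ge Y_0+\mu\big[K(K-1)-m_{p-1}m_p\big]\ge Y_0. \tag{11}$$

*The component $X$.* Let $S=\sum_{i=1}^p|\varepsilon_i|$, and let $p_d$ be the number of steps of type (d). Replacing $\zeta_j$ by $\mu m_j$ in the first line of (10) costs at most $L\eta\mu(|\varepsilon_j|+|\varepsilon_{j+1}|)$. Summing and regrouping gives

$$
\begin{aligned}
X_p-X_0\ge{}&\sum_{i=1}^p\varepsilon_i\big[A(\mu m_{i-1})-B(\mu m_i)\big]+\varepsilon_pB(\mu m_p)-B(\mu m_0)\\
&-L\eta\mu(2S+1)+2c\eta\mu\,p_d .
\end{aligned}
$$

The function $A-B$ is nondecreasing, and $m_{i-1}-m_i=\varepsilon_i$. Hence the $i$th summand is at least

$$\int_{m_i}^{m_{i-1}}(A-B)(\mu m)\,dm+c\mu|\varepsilon_i|.$$

The integrals add up to $\int_{m_p}^{K-1}(A-B)(\mu m)\,dm\ge-Lh$. Each of the two boundary terms is at least $-Lh$, and $L\eta\mu\le Lh$. Finally, $c-2L\eta=c/2\ge2c\eta$ and $p\le p_d+2S+1$. We obtain

$$X_p\ge X_0-4Lh+c\eta\mu(p-1). \tag{12}$$

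Suppose the excursion starts with $X_0,Y_0\ge Hh$. Then it cannot reach $k=K$. If it did, (11) would give $Y_p\ge\mu K(K-1)\ge\mu n>V$ and (12) would give $X_p\ge0$, contradicting (9).

### 3.3 Joining excursions

When an excursion ends at $k=0$, its last $\varepsilon$ is $-1$. The upper node is then $(1,b_1(s))$ and the lower node is $(0,b_0(s'))$, for some birth times $s,s'$. By (11) and (12),

$$
X=b_0(s')-b_1(s)\ge5L^2h/c,\qquad Y=N_1(b_1(s))-N_0(b_0(s'))\ge Hh.
$$

At equal times, (3) and (4) give $b_0-b_1=-B(z)$ and $N_1(b_1)-N_0(b_0)=z$. We combine these identities with the monotonicity of $b_\sigma$ and $N_\sigma$.

If $s\le s'$, both readings are at least $Y$, and so at least $5Lh/c$. Move the upper path to mode 0 and the lower path to mode 1. By (7), $X$ gains at least $5Lh$ and $Y$ is unchanged. Now $k=1$ and a new excursion starts.

If $s>s'$, then $-B(z(s))\ge X$ and $-B(z(s'))\ge X$. Both readings are therefore at most $-5Lh/c$. Move the upper path to mode 1 and the lower path to mode 0. Again $X$ gains at least $5Lh$, and $Y$ does not decrease. Now $k=-1$, and a new excursion starts once the symmetry of Section 3.1 is applied.

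Since $Lh\ge2c\eta\mu$, an excursion of $p$ steps together with its joining step raises $X$ by at least $c\eta\mu(p+1)$, and does not lower $Y$. Return to counting steps from the very beginning. By induction, an excursion starting at step $j$ has

$$X_j\ge Hh+c\eta\mu j,\qquad Y_j\ge Hh.$$

Applying (11) and (12) to the last, possibly incomplete, excursion gives $Y_n>0$ and $X_n\ge c\eta\mu n=2V$. This contradicts (9), and the estimate is proved.

Any time can be taken as the initial time, so with Lemma 2 we have the main result.

**Theorem 1.** *Under (1) and (2), every admissible initial distribution satisfies, for all $t,s\ge0$,*

$$
D(t+s)\le C\,D(t),\qquad |z(t+s)|\le\frac{C\,D(t)}{\sqrt{1+s}}. \tag{13}
$$

*In particular $|z(t)|\le C/\sqrt{1+t}$, uniformly over admissible initial distributions.*

No bound on the initial densities is required. The constant is the same for a population that is arbitrarily close to complete synchrony.

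## 4 RETURN TO STEADY STATE

We next ask what a small power error implies about the distribution. Let $\gamma_q$ be the largest gap left on the circle $\mathbb R/\mathbb Z$ by the points $j\alpha$, $0\le j<q$. Put $\omega=\sup_{s\ge t}|z(s)|$. We claim that

$$V(t)\le\gamma_q+Cq\,\omega. \tag{14}$$

Every node $(\tau,\xi)$ with $\xi\ge a_\tau(t)$ is a parent at some time $s\ge t$, and has a child in each mode. By (7), moving to a child adds $\ell_\tau+O(\omega)$ to the stamp and $O(\omega)$ to the value. Up to these errors, a step $1\to1$ adds $\alpha$ to the stamp, and two steps $1\to0\to1$ add 1.

Take nodes with the largest and smallest values at time $t$, and move each to a child in mode 1. Call the new stamps $\xi$ and $\xi'$ respectively. They differ by $O(1)$.

Let $\rho=C_1q\omega$, with $C_1$ fixed below. If $\rho>1$, then (14) follows from $V\le C$. Otherwise choose integers $0\le j<q$ and $i$ with

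$$\xi'+j\alpha-i-\xi\in[\rho,\rho+\gamma_q].$$

Here $|i|=O(q)$, independently of $C_1$. Advance $\xi'$ by $j$ steps of length $\alpha$. Then apply $|i|$ unit advances, to $\xi$ if $i\ge0$ and to $\xi'$ otherwise.

For $C_1$ large enough, the total error in the stamps is at most $\rho$. The final stamps thus satisfy $0\le\tilde\xi'-\tilde\xi\le\gamma_q+2\rho$. Because $N_1$ is nondecreasing,

$$e_1(\tilde\xi)-e_1(\tilde\xi')\le\tilde\xi'-\tilde\xi.$$

The two values have changed by $O(q\omega)$, so (14) follows. Combining it with Theorem 1 gives

$$V(t+s)\le\gamma_q+\frac{Cq\,V(t)}{\sqrt{1+s}}. \tag{15}$$

If $\alpha$ is irrational, then $\gamma_q\to0$. Hence $V(t)\to0$ uniformly over initial distributions.

Suppose further that $\gamma_q=O(q^{-\beta})$ with $0<\beta\le1$, where constants may now depend on $\alpha$ and $\beta$. For large $t$, take $s=t$ and $q=\lfloor\sqrt t/(4C)\rfloor$ in (15). This gives

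$$V(2t)\le\tfrac14V(t)+O(t^{-\beta/2}).$$

Iteration yields $V(t)=O(t^{-\beta/2})$, and (13) then yields $z(t)=O(t^{-(1+\beta)/2})$.

The continued fraction convergents of $\alpha$ satisfy $|\alpha-p_n/q_n|<q_n^{-2}$, so $\gamma_{q_n}\le3/q_n$. If the partial quotients are bounded, then $q_{n+1}=O(q_n)$ and we may take $\beta=1$. For almost every $\alpha$, $q_{n+1}=O(q_n^{1+\epsilon})$ for each $\epsilon>0$ [13], and we may take any $\beta<1$. The duty cycle is a smooth function of $u^*$ with negative derivative, so this covers almost every setpoint.

If $\alpha=p/q$ in lowest terms, then $\gamma_q=1/q$. Let $e$ be any continuous function of period $1/q$ for which $\xi+e(\xi)$ is nondecreasing. Then $N_0=N_1=\xi+e(\xi)$ and $z\equiv0$ solve (4). The disturbance is constant and equals the oscillation of $e$, which can be any number in $[0,1/q)$.

**Theorem 2.** *Consider admissible initial distributions under (1) and (2).*

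1. *If $\alpha$ is irrational, then $D(t)\to0$ uniformly over these distributions.*
2. *If $\alpha$ is irrational with bounded partial quotients, then $D(t)=O(t^{-1/2})$ and $z(t)=O(t^{-1})$. For almost every $u^*$ and each $\epsilon>0$, $D(t)=O(t^{-1/2+\epsilon})$ and $z(t)=O(t^{-1+\epsilon})$, with constants also depending on $\epsilon$.*
3. *If $\alpha=p/q$ in lowest terms, then $D(t)\le1/q+Cq/\sqrt{1+t}$. Every value in $[0,1/q)$ is the constant disturbance of some solution with $z\equiv0$.*

The solutions in the last item are invisible to the power meter. They persist under any controller that measures only power and holds $u=u^*$ as long as $z\equiv0$. Proportional feedback therefore restores every admissible distribution whenever any controller of that kind can.

## 5 SLOWLY DECAYING RESPONSES

It remains to see whether (13) could be replaced by a faster decay law, such as the exponential one associated with a damping coefficient. Let $\alpha$ be irrational, and put

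$$G=1+A'(0),\qquad v_\sigma=\frac{1+A_\sigma'(0)-B_\sigma'(0)}{G}\in(0,1).$$

Linearizing (7) and (8) about the steady state gives

$$
E_\sigma(t)=(1-v_\sigma)E_\sigma(t-\ell_\sigma)+v_\sigma E_{1-\sigma}(t-\ell_{1-\sigma}). \tag{16}
$$

The linearized power error is $Z/G$, where $Z(t)=E_0(t-\ell_0)-E_1(t-\ell_1)$.

For complex $s$, write $P_\sigma=e^{s\ell_\sigma}-1$. The functions

$$E_1(t-\ell_1)=e^{st},\qquad E_0(t-\ell_0)=(1+P_1/v_1)e^{st}$$

have $Z=(P_1/v_1)e^{st}$. They solve (16) exactly when

$$P_0P_1+v_0P_1+v_1P_0=0. \tag{17}$$

Set $s=2\pi in+\nu$ with $n$ an integer, and let $\psi\equiv2\pi n\alpha\pmod{2\pi}$. Then $P_1=e^{i\psi+\nu\ell_1}-1$ and $P_0=e^{-i\psi+\nu\ell_0}-1$. At $\psi=\nu=0$, (17) holds and its derivative in $\nu$ is $\bar v=v_0\ell_1+v_1\ell_0>0$. For small $\psi$, the implicit function theorem gives a root with

$$
\nu=i\psi\,\frac{v_1-v_0}{\bar v}+O(\psi^2),\qquad \frac{P_1}{v_1}=\frac{i\psi}{\bar v}+O(\psi^2).
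$$

In particular $\operatorname{Re}s=O(\psi^2)$.

Fix a large time $T$. Since $\alpha$ is irrational, we can choose $n\ge2$ with $T^{-1/2}\le\psi\le2T^{-1/2}$. Multiply the solution by a complex number of modulus one and take real parts, choosing the phase so that $Z(0)=0$.

The resulting $E_\sigma$ are bounded on $[-1,0]$, independently of $T$. On $[T,T+1]$ the function $Z$ completes a full oscillation, and $e^{t\operatorname{Re}s}$ is bounded below. Hence

$$\max_{[T,T+1]}|Z|\ge\frac1{C\sqrt T}.$$

Now start the nonlinear system with $u(0)=u^*$ and $e_\sigma=\delta E_\sigma$ on $[-\ell_\sigma,0]$. The condition $Z(0)=0$ ensures that (4) holds at time zero with $z=0$. For small $\delta>0$ the densities are smooth and positive, and $0<D(0)\le C\delta$.

By Lemma 2, $z=O(\delta)$. Put $R_\sigma=e_\sigma-\delta E_\sigma$. On $[0,T+1]$, Taylor expansion of (7) and (8) gives

$$
\begin{aligned}
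Gz&=\delta Z+R_0(a_0)-R_1(a_1)+O(\delta^2),\\
R_\sigma(b_\sigma)&=(1-v_\sigma)R_\sigma(a_\sigma)+v_\sigma R_{1-\sigma}(a_{1-\sigma})+O(\delta^2),
\end{aligned}
$$

where the constants may depend on $n$ and $T$. The remainders vanish initially. Induction over the time steps in (6) gives $R_\sigma=O(\delta^2)$. Thus $z/\delta\to Z/G$ uniformly on $[0,T+1]$ as $\delta\to0$, and we have:

**Theorem 3.** *If $\alpha$ is irrational, then for every sufficiently large $T$ there are admissible initial distributions, with smooth positive densities and arbitrarily small $D(0)>0$, for which*

$$\max_{T\le t\le T+1}|z(t)|\ge\frac{D(0)}{C\sqrt T}.$$

The factor $(1+s)^{-1/2}$ in (13) is therefore optimal. In particular, no bound $|z(t)|\le CD(0)e^{-\kappa t}$ with $\kappa>0$ holds, even near the steady state. These examples have small amplitude, so they are consistent with the faster absolute rates in Theorem 2.

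## 6 CONCLUSION

We have shown that proportional power feedback damps a continuum of identical, noise-free TCLs from every admissible initial distribution. Relative to the initial disturbance, the power error decays at least as fast as $t^{-1/2}$. For irrational duty cycles this rate is sharp and the entire distribution recovers. For rational duty cycles, a pattern that is invisible in the power can remain.

The analysis concerns regulation to the nominal power, and does not cover the dynamic tracking controller of [3]. Finite populations, measurement delay and heterogeneous loads also require further study. We do not know whether the absolute rates in item 2 of Theorem 2 are optimal.
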